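\documentclass[10pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{definitn}{Definition}
\newtheorem{remrk}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
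\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Tr}{\mathrm{Tr}}

\begin{document}

\title{On the Critical Attack Weight of Linear Quadratic Zero-sum Games with
Finite-State Fading: Exponential Bounds on the Worst-Case Blow-up Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear quadratic (LQ) zero-sum game between wireless controllers and an
attacker has a finite value only if the weight on the attack energy is large
enough. The critical weight diverges as the access probability $\delta$ of a
controller decreases to its threshold $\delta^*$. Cai and Cao found the order
$(\delta-\delta^*)^{-2}$ for symmetric plants with an all-or-nothing channel.
We determine how far this law extends when the fading is i.i.d. with finitely
many states, the attacker reaches every state coordinate, one controller's
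access probability varies, and $0<\delta^*<1$. We prove that the order is
always $(\delta-\delta^*)^{-\nu}$ for a rational $\nu$ with
$2\le\nu\le2\cdot3^{S-1}$, where $S$ is the state dimension. We then construct
two-controller systems in which $\nu-1$ is the expected number of visits of a
prescribed random walk to a marked node. It follows that the possible
exponents are exactly the rational numbers $\nu\ge2$, and that the worst
exponent in dimension $S$ is $2^{\Theta(S)}$. In one family, with at most
sixteen fading states and matrix entries from a fixed finite set,
$\delta^*=1/2$ and $\nu$ is the Fibonacci number $F_{S/3+2}$. At $\delta=9/16$
its critical weight is finite but at least doubly exponential in $S$.
\end{abstract}

\section{Introduction}

When a plant is driven over a shared wireless medium, fading decides in which
directions the controllers can act, and an attacker may inject inputs of its
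own. An LQ zero-sum game describes this situation by charging the attacker a
weight $r$ per unit of energy. The infimum $r^*$ of the weights that keep the
cost finite plays the role of the squared optimal $H_\infty$ attenuation level
\cite{BB}. It is infinite if the controllers reach the plant too rarely. A
designer therefore needs the threshold on the access probability, and also the
rate at which $r^*$ falls once the threshold has been passed.

Thresholds have been studied at length. They appear in the uncertainty
threshold principle of Athans, Ku and Gershwin \cite{AKG}, in Kalman filtering
with intermittent observations \cite{Sin,MS}, in stabilization over fading
channels \cite{Elia}, and in control with random actuation directions
\cite{ACR}. Seiler and Sengupta \cite{SS} expressed $H_\infty$ performance
under packet loss through linear matrix inequalities (LMIs).

The rate was addressed by Cai and Cao \cite{CC}, who analyzed the game over
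multiple-input multiple-output fading channels through a modified game
algebraic Riccati equation (MGARE). They gave a spectral radius test for the
existence of the value, together with an explicit sufficient attack weight. In
their Example 1 the state matrix $\A$ is symmetric, and the channel has full
rank with probability $\delta$ and vanishes otherwise. The threshold is then
$\delta^*=1-\rho^{-2}(\A)$, and their weight has order
$(\delta-\delta^*)^{-2}$. They showed that this order is necessary when $\A$
and the mean attack channel have full rank \cite[Corollaries 2 and 3]{CC}.
Their Examples 2 and 3 give each controller its own access probability, and
for those examples only sufficient conditions are obtained.

In this paper we ask what replaces the inverse-square law when one
controller's access probability varies and the other links keep their
statistics. Throughout, the fading is i.i.d. with finitely many states, the
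attacker acts on all $S$ state coordinates, and $0<\delta^*<1$. The
contributions are as follows.

\begin{itemize}
\item \textbf{General Bounds on the Exponent:} We prove that
$r^*\sim c(\delta-\delta^*)^{-\nu}$ with $\nu$ rational and
$2\le\nu\le2\cdot3^{S-1}$, whatever the number of fading states
(Theorem~\ref{thm:upper}). The exponent in \cite{CC} is thus the smallest
possible one.

\item \textbf{Exact Exponents from Random Walks:} We turn an absorbing random
walk into a two-controller system and compute its exponent exactly
(Theorem~\ref{thm:walk}). As a result, every rational $\nu\ge2$ occurs, and an
exponent larger than $2^{\lfloor S/3\rfloor-1}$ occurs in every dimension
$S\ge3$ (Corollaries~\ref{cor:worst} and \ref{cor:rational}).

\item \textbf{Doubly Exponential Weights from Bounded Data:} In a family with
at most sixteen fading states and bounded entries, $\delta^*=1/2$ and
$\nu=F_{S/3+2}$. At $\delta=9/16$ we have $4^{\nu}\le r^*<\infty$
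(Corollary~\ref{cor:fib}). No formula whose output has polynomially many
digits can therefore supply a sufficient weight whenever one exists.
\end{itemize}

We use the following notation.
\begin{itemize}
\item[--] $\|\cdot\|$ is the Euclidean or spectral norm,
$\|\x\|_{\T}^2=\x^T\T\x$, and $\preceq$ is the semidefinite order.
\item[--] $\B^\dagger$ is the pseudoinverse of $\B$, $\rho(\cdot)$ is the
spectral radius, and $\e_i$ is a coordinate vector.
\item[--] $F_1=F_2=1$, $F_3=2,\ldots$ are the Fibonacci numbers.
\item[--] $\varphi\sim\psi$ means $\varphi/\psi\to1$. The positive constants
$c$ and $C$ may change from line to line. They depend on the system but not on
$\delta$.
\end{itemize}

\section{System Model}

\subsection{Dynamic Plant Model}

\begin{assumption}\label{as:plant}
\emph{(Plant)} The state $\x(k)\in\R^S$ starts from a fixed vector and obeys
\begin{equation}
\x(k+1)=\A\x(k)+\B(k)\bu^c(k)+\bu^a(k)+\mathbf w(k).
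\end{equation}
Here $\bu^c$ is the control, $\bu^a$ is the attack, and the $\mathbf w(k)$ are
i.i.d. standard Gaussian vectors.
\end{assumption}

\subsection{Wireless Communication Model}

\begin{assumption}\label{as:channel}
\emph{(Finite-State Fading with Random Access)} The control channel is
\begin{equation}
\B(k)=\big[\,\bH_1(k),\ \gamma(k)\bH_2(k)\,\big].
\end{equation}
The fading states $(\bH_1(k),\bH_2(k))$ are i.i.d. and take finitely many
values. The access variables $\gamma(k)\in\{0,1\}$ are i.i.d. with mean
$\delta$. The fading, access and noise sequences are independent.
\end{assumption}

The matrix $\bH_2$ belongs to the controller whose access probability varies.
The matrix $\bH_1$ collects all the other controllers, including their own
access variables, and may be zero. A \emph{system} consists of $\A$ and the
law of $(\bH_1,\bH_2)$. This is a special case of the model of \cite{CC}.

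\subsection{Zero-sum Game Formulation}

\begin{assumption}\label{as:info}
\emph{(Policies)} Each of $\bu^c(k)$ and $\bu^a(k)$ is a Borel function of
$\{\x(i),\B(i)\}_{i\le k}$, with norm at most
$c_k(1+\max_{i\le k}\|\x(i)\|)$ for some finite constant $c_k$.
\end{assumption}

The growth bound makes all finite-horizon expectations finite. For a weight
$r>0$, the controllers minimize and the attacker maximizes
\begin{equation}
J=\limsup_{K\to\infty}\frac1K\sum_{k=0}^{K-1}
\E\big[\|\x(k+1)\|^2+\|\bu^c(k)\|^2-r\|\bu^a(k)\|^2\big].
\end{equation}
The upper value is $\overline J=\inf\sup J$ and the lower value is
$\underline J=\sup\inf J$. The game has a \emph{finite value} if they are
finite and equal.

\begin{definitn}
\emph{(Critical Weight and Threshold)} With $\inf\emptyset=\infty$, let
\begin{equation}
r^*(\delta)=\inf\{r>0:\overline J<\infty\},\qquad
\delta^*=\inf\{\delta\in[0,1]:r^*(\delta)<\infty\}.
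\end{equation}
We write $\epsilon=\delta-\delta^*$.
\end{definitn}

\begin{remrk}
\emph{(Normalization)} With other positive definite weight matrices, or a
fixed invertible attack matrix, the cost lies between two positive multiples
of $J$ with proportionally rescaled $r$. This changes $r^*$ by bounded factors
and does not affect its order of growth.
\end{remrk}

\section{Bounds on the Critical Attack Weight}

We first describe $r^*$ algebraically. We then bound its exponent for all
systems, and finally construct systems with prescribed exponents.

\subsection{Modified GARE and Certificates}

For $\T\succ\mathbf 0$, let $g_\delta(\T)=\A^T\E[(\T^{-1}+\B\B^T)^{-1}]\A$,
where $\B$ has the law of $\B(k)$. Equivalently,
\begin{equation}\label{eq:g}
\x^Tg_\delta(\T)\x=\E\Big[\min_{\bu}\big(\|\bu\|^2+\|\A\x+\B\bu\|_{\T}^2\big)\Big].
\end{equation}
Hence $g_\delta(\T)$ is nondecreasing in $\T$ and nonincreasing in $\delta$,
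and $g_\delta(\lambda\T)\preceq\lambda g_\delta(\T)$ for $\lambda\ge1$. By the
matrix inversion lemma, the MGARE of \cite{CC} and its concavity constraint
read
\begin{equation}\label{eq:mgare}
\bP=f(\bP)\triangleq\I+g_\delta\big((\bP^{-1}-r^{-1}\I)^{-1}\big),\qquad
\mathbf 0\prec\bP\prec r\I.
\end{equation}

\begin{definitn}
\emph{(Certificates and Supersolutions)} A pair $(\Z,r)$ with
$\Z\succ\mathbf 0$ and $r>0$ is a \emph{certificate} at $\delta$ if
\begin{equation}\label{eq:cert}
\I+g_\delta(\Z^{-1})\preceq(\Z+r^{-1}\I)^{-1}.
\end{equation}
A matrix $\T\succ\mathbf 0$ is a \emph{supersolution} at $\delta$ if
$\I+g_\delta(\T)\preceq\T$.
\end{definitn}

The next lemma is the form of \cite[Theorem 1]{CC} that we need. We include a
proof for the criterion and policies specified above.

\begin{lemma}\label{lem:game}
\emph{(Certificates Determine the Critical Weight)} If $(\Z,r)$ is a
certificate, then (\ref{eq:mgare}) is solvable and the game with weight $r$
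has a finite value. If $\overline J<\infty$ for the weight $r$, then every
$r'>r$ is the weight of a certificate.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:game}.
\end{IEEEproof}

Thus $r^*(\delta)$ is the infimum of the weights of certificates, and it is
nonincreasing in $\delta$. The game has a finite value for $r>r^*$ and has
none for $r<r^*$. We also have
\begin{equation}\label{eq:finite}
g_\delta(\T)\prec\T\text{ for some }\T\succ\mathbf 0
\quad\Longrightarrow\quad r^*(\delta)<\infty.
\end{equation}
Indeed, $\I+g_\delta(\lambda\T)\prec\lambda\T$ for large $\lambda$, so
$((\lambda\T)^{-1},r)$ is a certificate for large $r$.

\subsection{General Bounds on the Blow-up Exponent}

The first step converts additional access probability into tolerance of
attacks.

\begin{lemma}\label{lem:boost}
\emph{(Gain from Additional Access)} Consider a system that has a
supersolution at access probability $1$, and fix
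$0<\underline\delta<\overline\delta<1$. There is a constant $C$ with the
following property. If $\underline\delta\le\delta'<\delta\le\overline\delta$
and $\T$ is a supersolution at $\delta'$, then there is a certificate $(\Z,r)$
at $\delta$ with
\begin{equation}
\Z\preceq\T^{-1},\qquad r\le\frac{C\|\T\|}{\delta-\delta'}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:boost}.
\end{IEEEproof}

Now suppose that $0<\delta^*<1$. If $(\Z,r)$ is a certificate, then $\Z^{-1}$
is a supersolution, so supersolutions exist at every
$\delta=\delta^*+\epsilon\in(\delta^*,1]$. The iterates of
$\T\mapsto\I+g_\delta(\T)$ from $\I$ increase and stay below every
supersolution. Their limit $\T_\epsilon$ is the least supersolution. It is
nonincreasing in $\epsilon$ and satisfies
\begin{equation}\label{eq:Teps}
\T_\epsilon=\I+g_{\delta^*+\epsilon}(\T_\epsilon).
\end{equation}

We use two standard facts \cite{BCR}. A set defined by a first-order formula
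over the ordered field $\R$ is semialgebraic. A semialgebraic function of
$\epsilon>0$ either vanishes near $0$ or is asymptotic, as
$\epsilon\downarrow0$, to a nonzero multiple of a rational power of
$\epsilon$. These facts apply to $r^*(\delta^*+\epsilon)$ and to
$\T_\epsilon$, since the infimum of the certificate weights and the least
supersolution have first-order definitions.

\begin{lemma}\label{lem:split}
\emph{(Growth Orders)} There are rational numbers
$0\le\alpha_1<\cdots<\alpha_m$, with $m\le S$, and nonzero orthogonal
projectors $\bPi_1,\ldots,\bPi_m$ that sum to $\I$ and do not depend on
$\epsilon$, such that for all small $\epsilon>0$
\begin{equation}\label{eq:split}
c\sum_{i=1}^m\epsilon^{-\alpha_i}\bPi_i\preceq\T_\epsilon\preceq
C\sum_{i=1}^m\epsilon^{-\alpha_i}\bPi_i.
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:split}.
\end{IEEEproof}

A wide gap between consecutive orders forces the subsystem above the gap to be
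nearly unstabilizable. Lemma~\ref{lem:boost}, applied to that subsystem,
guarantees it a definite stability margin. Comparing the two limits the gap.

\begin{lemma}\label{lem:gap}
\emph{(Gaps Between Growth Orders)} Let $d_j=1+\alpha_m-\alpha_j$. Then
$\alpha_1\le d_1$, and $\alpha_{j+1}-\alpha_j\le2d_{j+1}$ for $1\le j<m$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:gap}.
\end{IEEEproof}

\begin{thm}\label{thm:upper}
\emph{(General Bounds on the Exponent)} Under
Assumptions~\ref{as:plant}--\ref{as:info}, suppose that $0<\delta^*<1$. Then
there are $c>0$ and a rational number $\nu$ such that
\begin{equation}
r^*(\delta)\sim c\,(\delta-\delta^*)^{-\nu}\ \text{ as }\delta\downarrow\delta^*,
\qquad 2\le\nu\le2\cdot3^{S-1}.
\end{equation}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:upper}.
\end{IEEEproof}

We call $\nu$ the \emph{exponent} of the system.

\subsection{Systems with Prescribed Exponents}\label{sec:construction}

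\begin{definitn}
\emph{(Walk Graph)} A walk graph is a loopless directed multigraph on the
nodes $0,1,\ldots,n$ and a marked node $t=n+1$, where $n\ge0$. Node $0$ has no
outgoing arc and is reachable from every node. Each of the nodes $1,\ldots,n$
has two outgoing arcs, called \emph{ordinary}. Node $t$ has one outgoing arc
$p_*$.
\end{definitn}

Consider the walk that follows a uniformly random outgoing arc until it
reaches $0$. Let $\phi_j$ be its expected number of visits to $t$ when it
starts at $j$, counting the starting position.

We build a system with one state coordinate for each node and one for each
arc, so that $S=3n+3$. Write $p=(j,l)$ for an arc from $j$ to $l$. Partition
the ordinary arcs into $\chi$ matchings, that is, possibly empty sets of arcs
with pairwise disjoint endpoints. Using singletons is always allowed. Choose a
positive integer $a$ with $a^2\ge2\chi+6$, and put
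\begin{equation}\label{eq:A}
\N=\sum_{p=(j,l)}\e_p\e_l^T,\qquad \A=a(\I-\N),\qquad \bH_2=(\I-\N)\e_t.
\end{equation}
Since $\N^2=\mathbf 0$, the only eigenvalue of $\A$ is $a$. The second
controller has a single antenna and a constant channel. For each arc $p=(j,l)$
define
\begin{equation}
\bv_p^\pm=\e_j\pm(\e_p+\e_l),\qquad \q_p^\pm=\e_j\pm\e_p.
\end{equation}

In each slot the first controller loses a set $\mathcal F$ of directions:
$\bH_1$ is the orthogonal projector onto the orthogonal complement of
$\mathcal F$. The set $\mathcal F$ is drawn uniformly from the following list
of $a^2$ entries.
\begin{itemize}
\item For each matching $\mathcal M$, the sets $\{\bv_p^+:p\in\mathcal M\}$
and $\{\bv_p^-:p\in\mathcal M\}$, once each.
\item The sets $\{\bv_{p_*}^+\}$, $\{\bv_{p_*}^-\}$ and $\{\e_t\}$, twice
each.
\item The empty set, in the remaining $a^2-2\chi-6$ entries.
\end{itemize}

On diagonal matrices, the map $g_\delta$ of this system is explicit up to a
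bounded error. Let $\mu=2(1-\delta)$. For a positive vector $\z\in\R^S$ and an
arc $p=(j,l)$, let $s_p=z_j+z_p+z_l$. Define $h(\z)\in\R^S$ by $h_0=0$ and
\begin{align}
h_p&=\frac2{s_p}\quad(p\ne p_*),&
h_j&=\sum_{p\text{ leaving }j}\frac2{s_p}\quad(1\le j\le n),\label{eq:h1}\\
h_{p_*}&=\frac{2\mu}{s_{p_*}},&
h_t&=\frac\mu{z_t}+\frac{2\mu}{s_{p_*}}.\label{eq:h2}
\end{align}

\begin{lemma}\label{lem:diag}
\emph{(Diagonal Reduction)} There is a constant $C_0\ge1$, independent of
$\z$ and $\delta$, such that
\begin{equation}\label{eq:sandwich}
\I+\diag(h(\z))\preceq\I+g_\delta\big(\diag(\z)^{-1}\big)\preceq
C_0\I+\diag(h(\z)).
\end{equation}
Moreover, if there is a certificate with weight $r$, diagonal or not, then
some positive vector $\z$ satisfies
\begin{equation}\label{eq:scalar}
(z_i+r^{-1})\big(1+h_i(\z)\big)=1\quad\text{for every coordinate }i.
\end{equation}
\end{lemma}
\begin{IEEEproof}
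See Appendix~\ref{app:diag}.
\end{IEEEproof}

\begin{thm}\label{thm:walk}
\emph{(Random Walk Formula)} For every walk graph, the above system has
threshold $\delta^*=1/2$ and exponent
\begin{equation}
\nu=1+\phi_t.
\end{equation}
More precisely, for $0<\epsilon\le1/12$,
\begin{equation}\label{eq:twosided}
(4\epsilon)^{-\nu}\le r^*\big(\tfrac12+\epsilon\big)\le C\epsilon^{-\nu}.
\end{equation}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:walk}.
\end{IEEEproof}

\begin{remrk}
\emph{(Role of the Arc Coordinates)} Eliminating the arc coordinates from
(\ref{eq:scalar}) gives $z_j^2<z_lz_{l'}$, where $l$ and $l'$ are the
successors of $j$. This constraint must act on $j$ without adding a term to
the equations of $l$ and $l'$. The lost direction $\bv_p^\pm$ involves $l$, so
$z_l$ enters $h_j$. Its image $\A^T\bv_p^\pm=a\q_p^\pm$ does not involve $l$,
so the arc contributes nothing to $h_l$. This is how a constant matrix $\A$
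and a channel known to the controllers can encode a directed walk.
\end{remrk}

\subsection{Comparison with Existing Literature}

The closest published result is the inverse-square law of \cite{CC}. For
deterministic systems, Tsiamis et al. \cite{Tsi} exhibit Riccati solutions
that grow exponentially with the dimension. Here the \emph{exponent} grows
exponentially.

The arithmetic mechanism is that of Khachiyan's semidefinite program
$x_i\ge x_{i+1}^2$. Pataki and Touzov \cite{PT} analyze such hierarchies and
their exponents in general semidefinite programs, and Sturm \cite{Sturm}
proves the related H\"older error bounds. The encoding of a random move by a
geometric-mean inequality is used by Allamigeon, Gaubert and Skomra \cite{AGS}
and by Bodirsky, Loho and Skomra \cite{BLS}. These works may choose an
arbitrary LMI. Theorem~\ref{thm:walk} realizes the mechanism inside the MGARE,
with randomness in the input matrix only and with an access probability as the
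small parameter.

Deducing rational exponents from real algebraic geometry is an idea familiar
from Bewley and Kohlberg \cite{BK}. The new part of Theorem~\ref{thm:upper} is
the bound on $\nu$. General size bounds for LMIs \cite{PK} are exponential in
the number of unknowns, which here is of order $S^2$, and they grow with the
number of fading states. Our bound is exponential in $S$ and does not involve
that number.

Finally, Ahmadi et al. \cite{ACNT} and Liu \cite{Liu} show that stabilizing
static \emph{output} feedback gains can be too long to write down in
polynomial time. Corollary~\ref{cor:gain} below gives a similar effect for
state feedback with an observed channel.

\section{Examples and Tightness Analysis}

We now apply Theorem~\ref{thm:walk} to three graphs. Let $\nu_{\max}(S)$ be
the supremum of the exponents of the $S$-dimensional systems covered by
Theorem~\ref{thm:upper}.

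\begin{example}\label{ex:hub}
\emph{(Walk with Restarts)} Each node $1\le j\le n$ has arcs to $j-1$ and $t$,
and $p_*=(t,n)$.
\end{example}

\begin{cor}\label{cor:worst}
\emph{(Worst-Case Exponent)} For every $S\ge3$,
\begin{equation}
2^{\lfloor S/3\rfloor-1}+1\le\nu_{\max}(S)\le2\cdot3^{S-1}.
\end{equation}
\end{cor}
\begin{IEEEproof}
In Example~\ref{ex:hub}, the walk from $n$ reaches $0$ before $t$ with
probability $2^{-n}$. Hence $\phi_t=2^n$. Take $n=\lfloor S/3\rfloor-1$. If
$3$ does not divide $S$, carry out the construction in $\R^S$ with one or two
unused coordinates. They have $h_i=0$ and are treated like node $0$ in the
proofs. The upper bound is Theorem~\ref{thm:upper}.
\end{IEEEproof}

\begin{example}\label{ex:path}
\emph{(Symmetric Walk)} Fix integers $1\le d\le t$. Each node $1\le j<t$ has
arcs to $j-1$ and $j+1$, and $p_*=(t,t-d)$.
\end{example}

\begin{cor}\label{cor:rational}
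\emph{(Set of Exponents)} Over all dimensions, the exponents of the systems
covered by Theorem~\ref{thm:upper} are exactly the rational numbers
$\nu\ge2$.
\end{cor}
\begin{IEEEproof}
In Example~\ref{ex:path}, the walk from $t-d$ reaches $0$ before $t$ with
probability $d/t$. Hence $\nu=1+t/d$, which ranges over all rationals at
least $2$. Theorem~\ref{thm:upper} excludes every other value.
\end{IEEEproof}

In Example~\ref{ex:hub}, the eigenvalue $a$ and the number of fading states
grow with $n$. Neither has to.

\begin{example}\label{ex:fib}
\emph{(Sixteen Fading States)} Let $n\ge1$. Each node $1\le j\le n$ has arcs
to $j-1$ and $\min\{j+2,t\}$, and $p_*=(t,n)$. Split the arcs $(j,j-1)$,
$j\le n$, into two matchings by the parity of $j$. Split the arcs $(j,j+2)$
into two matchings by the parity of $\lfloor j/2\rfloor$. The arc $(n,t)$
forms a fifth matching. Then $2\chi+6=16$, and we take $a=4$.
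\end{example}

For every $n$, the entries of $\A$ lie in $\{0,\pm4\}$ and those of $\bH_1$
and $\bH_2$ lie in $\{0,\pm\frac13,\frac23,\pm1\}$. The fading state is
uniform on a list of sixteen entries.

\begin{cor}\label{cor:fib}
\emph{(Doubly Exponential Critical Weight)} Example~\ref{ex:fib} has dimension
$S=3n+3$, threshold $1/2$ and exponent $F_{n+3}=F_{S/3+2}$. Moreover,
\begin{equation}
4^{F_{n+3}}\le r^*(9/16)<\infty.
\end{equation}
\end{cor}
\begin{IEEEproof}
Let $b_j=\phi_j-\phi_{j-1}$. Conditioning on the first step gives $b_{n+1}=1$,
$b_n=b_{n+1}$, and $b_j=b_{j+1}+b_{j+2}$ for $1\le j<n$. Since $\phi_0=0$, we
get $\phi_t=F_1+\cdots+F_{n+1}=F_{n+3}-1$. Now apply (\ref{eq:twosided}) with
$\epsilon=1/16$.
\end{IEEEproof}

For $S=60$, the exponent is $F_{22}=17711$ and $r^*(9/16)>10^{10000}$.

\begin{cor}\label{cor:gain}
\emph{(No Short Stabilizing Gain)} In Example~\ref{ex:fib} with $\delta=9/16$,
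suppose that rational gains $\bu^c=\K_{\B}\x$, one for each value of $\B$,
make the attack-free system mean-square stable. Then their total binary length
is $2^{\Omega(S)}$.
\end{cor}
\begin{IEEEproof}
Let $\ell$ be this length. By mean-square stability, the linear equation
\[
\T=2\I+\E\big[\K_{\B}^T\K_{\B}+(\A+\B\K_{\B})^T\T(\A+\B\K_{\B})\big]
\]
has a unique solution, and $\T\succ\mathbf 0$. Cramer's rule bounds
$\log\|\T\|$ by a polynomial in $S+\ell$. For $r=\|\T\|^2$, (\ref{eq:g}) gives
\[
\I+g_\delta(\T)\preceq\T-\I\preceq\T-r^{-1}\T^2\preceq(\T^{-1}+r^{-1}\I)^{-1}.
\]
So $(\T^{-1},r)$ is a certificate, and $\|\T\|^2\ge4^{F_{n+3}}$ by
Corollary~\ref{cor:fib}.
\end{IEEEproof}

\begin{remrk}
\emph{(Consequence for Closed-Form Tests)} The spectral radius test of
\cite[Theorem 4]{CC} states that the gains $\K_{\B}=-\B^\dagger\A$ are
mean-square stabilizing. By Corollary~\ref{cor:gain}, it fails on
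Example~\ref{ex:fib} at $\delta=9/16$ for large $n$, although a finite value
exists for large $r$. Replacing these gains by any others of polynomial length
cannot close this gap.
\end{remrk}

\begin{remrk}
\emph{(Scope of the Lower Bounds)} The examples are worst cases: their fading
probabilities are matched exactly to $a^2$. They also use a first controller
that is never completely cut off. We make no claim of large exponents for
generic systems, or when a single access variable switches off all
controllers.
\end{remrk}

\section{Conclusion}

For finite-state i.i.d. fading, a fully actuated attacker and a threshold in
$(0,1)$, the critical attack weight diverges as a rational power of one
controller's excess access probability. The inverse-square law of \cite{CC} is
the mildest case. Every larger rational exponent occurs, and the worst one in
dimension $S$ is $2^{\Theta(S)}$. Our bounds place its exponential growth rate
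between $2^{1/3}$ and $3$. The exact rate remains open.

\appendix

\subsection{Proof of Lemma~\ref{lem:game}}\label{app:game}

Let $\I\preceq\bP\prec r\I$. For fixed $\x$ and $\B$, the function
\[
\|\A\x+\B\bu^c+\bu^a\|_{\bP}^2+\|\bu^c\|^2-r\|\bu^a\|^2
\]
is strictly convex in $\bu^c$ and strictly concave in $\bu^a$, so it has a
saddle point that is linear in $\x$. Maximizing over $\bu^a$ replaces $\bP$ by
$(\bP^{-1}-r^{-1}\I)^{-1}$. By (\ref{eq:g}), the saddle value averaged over
$\B$ is $\|\x\|^2_{f(\bP)-\I}$.

Let $\bP_0=\I$ and $\bP_{k+1}=f(\bP_k)$, and suppose that
$\bP_0,\ldots,\bP_{K-1}\prec r\I$. Let the attacker use its saddle actions for
$\bP_{K-1},\ldots,\bP_0$ in $K$ consecutive slots, starting from state $\x$.
By induction on $K$, against any control policy the expected cost of these
slots is at least
\begin{equation}\label{eq:block}
\|\x\|^2_{\bP_K-\I}+\sum_{k<K}\Tr(\bP_k).
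\end{equation}

Suppose that $(\Z,r)$ is a certificate, and put $\bP=(\Z+r^{-1}\I)^{-1}$. Then
$\I\preceq f(\bP)\preceq\bP\prec r\I$. Since $f$ is monotone, $\bP_k$
increases to a solution $\bP^*\preceq\bP$ of (\ref{eq:mgare}). If the
controllers always use their saddle action for $\bP^*$, the expected cost of
slot $k$ is at most
\[
\Tr(\bP^*)+\E\|\x(k)\|^2_{\bP^*-\I}-\E\|\x(k+1)\|^2_{\bP^*-\I}.
\]
Summing gives $\overline J\le\Tr(\bP^*)$. If the attacker uses
(\ref{eq:block}) on consecutive blocks of lengths $1,2,3,\ldots$, the averages
at the ends of the blocks give $\underline J\ge\Tr(\bP^*)$. The value is
therefore $\Tr(\bP^*)$.

For the second claim, let $\overline J<\infty$ for the weight $r$, and form
the iterates $\bP_k$ with a weight $r'>r$. Suppose that some iterate has an
eigenvalue larger than $r$. Let $\bP_K$ be the first one, and let $\bv$ be a
corresponding unit eigenvector. Fix any control policy. In each block of $K+1$
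slots, the attacker plays $\lambda\bv$ and then the $K$ saddle actions for the
weight $r'$. Lowering the weight to $r$ only increases the cost. By
(\ref{eq:block}), the expected cost of the block is at least
\[
\E\|\A\x+\B\bu^c+\mathbf w+\lambda\bv\|_{\bP_K}^2-r\lambda^2,
\]
where $\x,\B,\bu^c,\mathbf w$ refer to its first slot and do not depend on
$\lambda$. This tends to infinity with $\lambda$. Choosing $\lambda$ large
enough in each block in turn gives $J=\infty$, a contradiction. Hence all
iterates satisfy $\bP_k\preceq r\I$. They converge to a fixed point
$\bP^*\prec r'\I$, and $((\bP^*)^{-1}-\I/r',r')$ is a certificate.

\subsection{Proof of Lemma~\ref{lem:boost}}\label{app:boost}

\emph{Step 1: A dual form of the Riccati inequality.} Let $\bxi^0$ and
$\bxi^1$ be arbitrary $\R^S$-valued functions of the fading state, and let
$\bzeta\in\R^S$. Write $\bxi=\bxi^\gamma$ and
$\B^\gamma=[\bH_1,\gamma\bH_2]$, and let $\E_\delta$ denote expectation at
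access probability $\delta$. Define
\[
\y=\A^T\E_\delta[\bxi]+\bzeta,\qquad
\Lambda=\E_\delta\|\B^T\bxi\|^2+\|\bzeta\|^2,\qquad
V=\E\|\bxi^1-\bxi^0\|^2.
\]
For $\Y,\Z\succ\mathbf 0$ we have
\begin{equation}\label{eq:dual}
\I+g_\delta(\Z^{-1})\preceq\Y^{-1}
\iff
\|\y\|_{\Y}^2\le\E_\delta\|\bxi\|_{\Z}^2+\Lambda
\quad\text{for all }\bxi,\bzeta.
\end{equation}
To see this, give the pairs $(\bxi,\bzeta)$ the squared Hilbert norm
$\E_\delta\|\bxi\|_{\Z}^2+\Lambda$. The linear map
$L:(\bxi,\bzeta)\mapsto\y$ satisfies $LL^*=\I+g_\delta(\Z^{-1})$. Both sides
of (\ref{eq:dual}) say that $\|\Y^{1/2}L\|\le1$.

\emph{Step 2: The supersolution at $\delta'$.} Put $\theta=\delta-\delta'$ and
$\Y=\T^{-1}$, and define
\[
\tilde{\bxi}^1=\bxi^1,\qquad
\tilde{\bxi}^0=\frac{(1-\delta)\bxi^0+\theta\bxi^1}{1-\delta'}.
\]
Then $\E_{\delta'}[\tilde{\bxi}]=\E_\delta[\bxi]$. The matrices
$\M_\gamma=\Y+\B^\gamma(\B^\gamma)^T$ satisfy
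$\M_1\succeq\M_0\succeq\I/\|\T\|$, and
\[
(1-\delta')\|\tilde{\bxi}^0\|_{\M_0}^2
=(1-\delta)\|\bxi^0\|_{\M_0}^2+\theta\|\bxi^1\|_{\M_0}^2
-\frac{\theta(1-\delta)}{1-\delta'}\|\bxi^1-\bxi^0\|_{\M_0}^2.
\]
Apply (\ref{eq:dual}) at $\delta'$, with $\Z=\Y$, to $(\tilde{\bxi},\bzeta)$.
The result is
\begin{equation}\label{eq:I}
\|\y\|_{\Y}^2\le\E_\delta\|\bxi\|_{\Y}^2+\Lambda
-\frac{(1-\overline\delta)\theta}{\|\T\|}V.
\end{equation}

\emph{Step 3: The supersolution at $1$.} Fix a supersolution $\widehat{\T}$ at
access probability $1$. Put $\widehat{\Y}=\widehat{\T}^{-1}$ and
$\kappa=1/\|\widehat{\T}\|$. Then $\kappa\I\preceq\widehat{\Y}\preceq\I$ and
$g_1(\widehat{\T})\preceq(1-\kappa)\widehat{\T}$. The argument of Step 1,
without $\bzeta$, gives
\[
\|\A^T\E[\bxi^1]\|_{\widehat{\Y}}^2\le
(1-\kappa)\,\E\big[\|\bxi^1\|_{\widehat{\Y}}^2+\|(\B^1)^T\bxi^1\|^2\big].
\]
We also have
\begin{gather*}
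\|\y-\A^T\E[\bxi^1]\|\le\|\A\|\sqrt V+\|\bzeta\|,\qquad
\E\|(\B^1)^T\bxi^1\|^2\le\Lambda/\underline\delta,\\
\big(\E\|\bxi^1\|_{\widehat{\Y}}^2\big)^{1/2}\le
\big(\E_\delta\|\bxi\|_{\widehat{\Y}}^2\big)^{1/2}+\sqrt V.
\end{gather*}
Therefore
$\|\y\|_{\widehat{\Y}}\le\sqrt{1-\kappa}\,
(\E_\delta\|\bxi\|_{\widehat{\Y}}^2)^{1/2}+C\sqrt{\Lambda+V}$. By the
Cauchy--Schwarz inequality, the square of the right side is at most
$(1-\kappa/2)[\E_\delta\|\bxi\|_{\widehat{\Y}}^2+C_1(\Lambda+V)]$, where
$C_1=\max\{1,2C^2/\kappa\}$. Hence
\begin{equation}\label{eq:II}
(1+\kappa/2)\|\y\|_{\widehat{\Y}}^2\le
\E_\delta\|\bxi\|_{\widehat{\Y}}^2+C_1(\Lambda+V).
\end{equation}

\emph{Step 4: Combination.} Let
\[
\beta=\frac{(1-\overline\delta)\theta}{2C_1\|\T\|},\qquad
\Z=\tfrac12\Y+\beta\widehat{\Y}.
\]
Since $\|\T\|\ge1$, we have $\beta C_1\le1/2$. Since
$\beta\widehat{\Y}\preceq\I/(2\|\T\|)\preceq\Y/2$, we have $\Z\preceq\T^{-1}$.
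Add one half of (\ref{eq:I}) to $\beta$ times (\ref{eq:II}). The terms in $V$
cancel, leaving
\[
\|\y\|_{\Z}^2+\tfrac12\beta\kappa^2\|\y\|^2\le
\E_\delta\|\bxi\|_{\Z}^2+\Lambda.
\]
By (\ref{eq:dual}), $(\Z,r)$ is a certificate at $\delta$ with
$r=2/(\beta\kappa^2)$, which is a constant multiple of $\|\T\|/\theta$.

\subsection{Proof of Lemma~\ref{lem:split}}\label{app:split}

For $\x\ne\mathbf 0$, the function $\x^T\T_\epsilon\x$ is semialgebraic and at
least $\|\x\|^2$. It is thus asymptotic to a positive multiple of
$\epsilon^{-\alpha(\x)}$ with $\alpha(\x)\ge0$ rational. By the triangle
inequality for $\|\cdot\|_{\T_\epsilon}$, each sublevel set of $\alpha(\cdot)$
together with $\mathbf 0$ is a subspace. So $\alpha(\cdot)$ takes $m\le S$
values $\alpha_1<\cdots<\alpha_m$, with corresponding subspaces
\[
\{\mathbf 0\}=U_0\subset U_1\subset\cdots\subset U_m=\R^S.
\]
Let $\bPi_i$ project orthogonally onto $U_i\cap U_{i-1}^\perp$, and put
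\[
\D_\epsilon=\sum_i\epsilon^{-\alpha_i/2}\bPi_i,\qquad
\M_\epsilon=\D_\epsilon^{-1}\T_\epsilon\D_\epsilon^{-1}.
\]
For each nonzero $\x$ in the range of some $\bPi_i$, the number
$\x^T\M_\epsilon\x$ has a finite positive limit. The positive definite
matrices $\M_\epsilon$ thus have bounded trace. Being bounded and
semialgebraic, they converge to some $\M\succeq\mathbf 0$.

It remains to show that $\M$ is nonsingular. From
$\T_{2\epsilon}\preceq\T_\epsilon$ and $\D_{2\epsilon}=\D_2\D_\epsilon$ we
obtain $\D_2\M\D_2\preceq\M$. Hence $\ker\M$ is invariant under the symmetric
matrix $\D_2$. If it were nonzero, it would contain an eigenvector $\x$ of
$\D_2$. Such a vector lies in the range of one $\bPi_i$, so $\x^T\M\x>0$, a
contradiction. This proves (\ref{eq:split}).

\subsection{Proof of Lemma~\ref{lem:gap}}\label{app:gap}

Fix $0\le j<m$. If $j=0$, we may assume $\alpha_1>0$, since otherwise
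$\alpha_1\le d_1$ is trivial. Let $U=U_j$ and $W=U^\perp$, and let $\bPi$ be
the orthogonal projector onto $W$. By (\ref{eq:split}),
\begin{equation}\label{eq:norms}
\|\y\|^2_{\T_\epsilon}\ge c\epsilon^{-\alpha_{j+1}}\|\bPi\y\|^2\quad(\y\in\R^S),
\qquad
\|\y'\|^2_{\T_\epsilon}\le C\epsilon^{-\alpha_j}\|\y'\|^2\quad(\y'\in U,\ j\ge1).
\end{equation}
The \emph{reduced system} has state space $W$, state matrix $\bPi\A|_W$ and
channel $\bPi\B$. It satisfies Assumption~\ref{as:channel}.

\emph{Step 1: $U$ can be kept invariant in every channel state.} Let
$\x'\in U$ and $j\ge1$. Each value of $\B$ has probability bounded away from
zero for small $\epsilon$, because $0<\delta^*<1$. By (\ref{eq:g}),
(\ref{eq:Teps}) and (\ref{eq:norms}), there is a vector
$\y_\epsilon\in\A\x'+\mathrm{range}(\B)$ with
$\|\y_\epsilon\|^2_{\T_\epsilon}\le C\epsilon^{-\alpha_j}\|\x'\|^2$. Hence
$\bPi\y_\epsilon\to\mathbf 0$. The affine space
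$\bPi\A\x'+\mathrm{range}(\bPi\B)$ is closed, so it contains $\mathbf 0$.
There are therefore linear maps $\K_{\B}$ with
\begin{equation}\label{eq:inv}
\bPi\A\x'=\bPi\B\K_{\B}\x'\quad\text{for all }\x'\in U.
\end{equation}
For $j=0$ this holds trivially.

\emph{Step 2: Supersolutions pass to the reduced system.} Let $\T$ be a
supersolution at any access probability. Define $\overline{\T}$ on $W$ by
$\|\x\|_{\overline{\T}}=\min_{\x'\in U}\|\x+\x'\|_{\T}$. Given $\x\in W$, take
the minimizing $\x'$. Let $\bu$ be the minimizer in (\ref{eq:g}) at $\x+\x'$,
and let $\y=\A(\x+\x')+\B\bu$. Then
\[
\|\x+\x'\|^2+\E\big[\|\bu\|^2+\|\y\|_{\T}^2\big]\le\|\x\|_{\overline{\T}}^2.
\]
By (\ref{eq:inv}), the input $\bar{\bu}=\bu+\K_{\B}\x'$ moves the reduced
system from $\x$ to $\bPi\y$. We have
$\|\bPi\y\|_{\overline{\T}}\le\|\y\|_{\T}$ and
\[
\|\x\|^2+\|\bar{\bu}\|^2\le C_2\big(\|\x+\x'\|^2+\|\bu\|^2\big),
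\]
where $C_2$ depends only on the maps $\K_{\B}$. It follows that
$C_2\overline{\T}$ is a supersolution of the reduced system. In particular,
the reduced system has a supersolution at access probability $1$.

\emph{Step 3: An achievable decay rate.} Take $\T=\T_{\epsilon/2}$ in Step 2.
By (\ref{eq:split}), the eigenvalues of $\overline{\T}$ lie between
$c\epsilon^{-\alpha_{j+1}}$ and $C\epsilon^{-\alpha_m}$. Apply
Lemma~\ref{lem:boost} to the reduced system, with
$\delta'=\delta^*+\epsilon/2$ and $\delta=\delta^*+\epsilon$ in the fixed
interval $[\delta^*,(1+\delta^*)/2]$. It yields a certificate with
$\|\Z\|\le C\epsilon^{\alpha_{j+1}}$ and $r\le C\epsilon^{-1-\alpha_m}$. Hence
\begin{equation}\label{eq:sigma}
(\Z+r^{-1}\I)^{-1}\preceq(1+\sigma)^{-1}\Z^{-1},\qquad
\sigma\triangleq\frac1{r\|\Z\|}\ge c\epsilon^{d_{j+1}}.
\end{equation}
Use the minimizing feedback in (\ref{eq:g}) for the matrix $\Z^{-1}$. By
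(\ref{eq:cert}), the reduced system without noise or attack then satisfies
\begin{equation}\label{eq:decay}
\E\|\x(k)\|_{\Z^{-1}}^2\le(1+\sigma)^{-k}\|\x(0)\|_{\Z^{-1}}^2.
\end{equation}

\emph{Step 4: A limit on every decay rate.} Suppose that some feedback moves
the reduced system from $\x\in W$ to the random state $\y\in W$. In the
original system, use $\bu=(\bPi\B)^\dagger(\y-\bPi\A\x)$. Then
$\A\x+\B\bu=\y+\y'$ with $\y'\in U$. Since $\B$ has finitely many values,
$\|\bu\|+\|\y'\|\le C(\|\x\|+\|\y\|)$. Let $X=\|\x\|_{\T_\epsilon}$ and
$X_+=(\E\|\y\|^2_{\T_\epsilon})^{1/2}$. By (\ref{eq:g}) and (\ref{eq:Teps}),
\[
X^2\le\|\x\|^2+\E\big[\|\bu\|^2+\|\y+\y'\|^2_{\T_\epsilon}\big].
\]
If $j\ge1$, the triangle inequality and (\ref{eq:norms}) give
\[
X\le X_++\eta(X+X_+),\qquad\eta=C\epsilon^{(\alpha_{j+1}-\alpha_j)/2}.
\]
If $j=0$, then $\y'=\mathbf 0$, and (\ref{eq:norms}) gives
\[
X^2\le X_+^2+\eta(X^2+X_+^2),\qquad\eta=C\epsilon^{\alpha_1}.
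\]
In both cases $\eta\le1/8$ for small $\epsilon$, and $X_+^2\ge(1-4\eta)X^2$.

Iterate this bound along the feedback of Step 3, and compare with
(\ref{eq:decay}) as $k\to\infty$ for fixed $\epsilon$. We get
$1-4\eta\le(1+\sigma)^{-1}$, so $\sigma\le8\eta$. By (\ref{eq:sigma}), letting
$\epsilon\downarrow0$ yields $\alpha_{j+1}-\alpha_j\le2d_{j+1}$ if $j\ge1$,
and $\alpha_1\le d_1$ if $j=0$.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Every certificate has $r>1$. Thus $r^*(\delta^*+\epsilon)$ is a finite
semialgebraic function that is at least $1$. It is therefore asymptotic to
$c\epsilon^{-\nu}$ with $c>0$ and $\nu$ rational.

\emph{Upper bound.} Lemma~\ref{lem:boost} with $\T=\T_{\epsilon/2}$ gives
$\nu\le1+\alpha_m$. By Lemma~\ref{lem:gap},
$d_j=d_{j+1}+\alpha_{j+1}-\alpha_j\le3d_{j+1}$. Since $d_m=1$,
\[
\nu\le1+\alpha_m=d_1+\alpha_1\le2d_1\le2\cdot3^{m-1}\le2\cdot3^{S-1}.
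\]

\emph{Lower bound.} Let $(\Z,r)$ be a certificate at $\delta>\delta^*$. The
matrices $\T=\Z^{-1}$ and $\bP=(\Z+r^{-1}\I)^{-1}$ commute. An eigenvalue
$\lambda\in[1,r)$ of $\bP$ corresponds to the eigenvalue
$\lambda/(1-\lambda/r)$ of $\T$, and
$(1-1/\lambda)(1-\lambda/r)\le(1-r^{-1/2})^2$. Hence
\[
g_\delta(\T)\preceq\bP-\I\preceq(1-r^{-1/2})^2\T\preceq(1-r^{-1/2})\T.
\]
For $0\le\delta'<\delta^*$, comparing the probabilities of the two access
outcomes gives $g_{\delta'}(\T)\preceq\frac{1-\delta'}{1-\delta}g_\delta(\T)$.
Since $r^*(\delta')=\infty$, (\ref{eq:finite}) forces
$1-r^{-1/2}\ge\frac{1-\delta}{1-\delta'}$. Letting $\delta'\uparrow\delta^*$
gives $r\ge(1-\delta^*)^2\epsilon^{-2}$. Therefore $\nu\ge2$.

\subsection{Proof of Lemma~\ref{lem:diag}}\label{app:diag}

We have $\N^T\e_j=\mathbf 0$ for a node $j$, and $\N^T\e_p=\e_l$ for an arc
$p=(j,l)$. Thus $\bv_p^\pm=(\I+\N^T)\q_p^\pm$ and $\e_t=(\I+\N^T)\e_t$. For a
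lost direction $\bv$, let $\q$ denote the corresponding vector $\q_p^\pm$ or
$\e_t$. Since $\N^2=\mathbf 0$, (\ref{eq:A}) gives
\[
\A^T\bv=a\q,\qquad\bv^T\bH_2=\q^T\e_t.
\]
The last quantity is $0$ for ordinary arcs, and it is $1$ for $\bv_{p_*}^\pm$
and $\e_t$. So if $\gamma=1$ and $\mathcal F$ is $\{\bv_{p_*}^\pm\}$ or
$\{\e_t\}$, then $\B$ has full row rank. In every other case,
$\mathrm{range}(\B)=\mathcal F^\perp$.

Let $\Z=\diag(\z)$, and minimize $\|\y\|^2_{\Z^{-1}}$ over
$\y\in\A\x+\mathrm{range}(\B)$. In the full-rank case the minimizer is
$\y=\mathbf 0$. Otherwise the constraints are $\bv^T\y=a\q^T\x$ for
$\bv\in\mathcal F$. The vectors in $\mathcal F$ have disjoint supports, so the
minimizer and the minimum are
\begin{equation}\label{eq:minimizer}
\y=\sum_{\bv\in\mathcal F}\frac{a\,\q^T\x}{\bv^T\Z\bv}\,\Z\bv,\qquad
\|\y\|^2_{\Z^{-1}}=\sum_{\bv\in\mathcal F}\frac{a^2(\q^T\x)^2}{\bv^T\Z\bv}.
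\end{equation}
Note that $(\bv_p^\pm)^T\Z\bv_p^\pm=s_p$. For an ordinary arc $p=(j,l)$, each
of $\bv_p^\pm$ is lost with probability $1/a^2$. Its contribution to the
expected minimum is
\[
\frac{(x_j+x_p)^2+(x_j-x_p)^2}{s_p}=\frac{2(x_j^2+x_p^2)}{s_p}.
\]
Each of $\bv_{p_*}^\pm$ and $\e_t$ is lost while $\gamma=0$ with probability
$\mu/a^2$. Together they contribute
$2\mu(x_t^2+x_{p_*}^2)/s_{p_*}+\mu x_t^2/z_t$. The expected minimum is
therefore $\sum_ih_i(\z)x_i^2$.

Dropping $\|\bu\|^2$ in (\ref{eq:g}) now proves the left inequality in
(\ref{eq:sandwich}). For the right inequality, the entries of $\bv$ lie in
$\{0,\pm1\}$, so $\|\Z\bv\|\le\bv^T\Z\bv$. The minimizer thus satisfies
$\|\y\|\le C\|\x\|$ uniformly in $\z$. The input $\B^\dagger(\y-\A\x)$ reaches
it and also has norm at most $C\|\x\|$. Inserting this input in (\ref{eq:g})
completes the proof of (\ref{eq:sandwich}).

Finally, let $(\Z_0,r)$ be any certificate. Define
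\[
z_i^{(0)}=1-r^{-1},\qquad z_i^{(k+1)}=\big(1+h_i(\z^{(k)})\big)^{-1}-r^{-1}.
\]
By (\ref{eq:cert}), $\diag(\z^{(0)})\succeq\Z_0$. If
$\diag(\z^{(k)})\succeq\Z_0$, then (\ref{eq:sandwich}) and monotonicity give
\[
\I+\diag(h(\z^{(k)}))\preceq\I+g_\delta(\Z_0^{-1})\preceq(\Z_0+r^{-1}\I)^{-1},
\]
so $\diag(\z^{(k+1)})\succeq\Z_0$. Each $h_i$ is nonnegative and nonincreasing
in every coordinate. Hence $\z^{(k)}$ decreases to a positive limit, which
satisfies (\ref{eq:scalar}).

\subsection{Proof of Theorem~\ref{thm:walk}}\label{app:walk}

\emph{Necessity.} Suppose that there is a certificate with weight $r$, and
take $\z$ from (\ref{eq:scalar}). Then $z_0<1$, and $z_ih_i<1$ for every $i$.
Since $z_th_t\ge\mu$, we need $\mu<1$. Thus $r^*(\delta)=\infty$ for
$\delta\le1/2$.

Let $\delta=1/2+\epsilon$ with $0<\epsilon\le1/12$, so that $\mu=1-2\epsilon$.
For an ordinary arc $p=(j,l)$, the inequality $z_ph_p<1$ says that
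$z_p<z_j+z_l$. Hence $s_p<2(z_j+z_l)$. If a node $1\le j\le n$ has successors
$l$ and $l'$, then
\[
1>z_jh_j>\frac{z_j}{z_j+z_l}+\frac{z_j}{z_j+z_{l'}}.
\]
Clearing denominators gives
\begin{equation}\label{eq:gm}
z_j^2<z_lz_{l'}.
\end{equation}
For $p_*=(t,l)$, the inequality $z_{p_*}h_{p_*}<1$ gives
$s_{p_*}<\frac{2\mu}{2\mu-1}(z_t+z_l)$. Therefore
$1>z_th_t>\mu+(2\mu-1)z_t/(z_t+z_l)$, which rearranges to
\begin{equation}\label{eq:top}
z_t<\frac{2\epsilon}{1-6\epsilon}\,z_l\le4\epsilon z_l.
\end{equation}

By (\ref{eq:gm}) and (\ref{eq:top}), at every node $j\ne0$ the number
$\log z_j$ is at most the expectation of $\log z$ at the next node of the
walk, plus $\log(4\epsilon)$ if $j=t$. The walk is absorbed in finite expected
time. Iterating from $t$ gives
\[
\log z_t\le\log z_0+\phi_t\log(4\epsilon),\qquad\text{so}\qquad
z_t\le(4\epsilon)^{\phi_t}.
\]
Finally, (\ref{eq:scalar}) at $t$ implies $(z_t+r^{-1})\mu/z_t<1$. Hence
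\[
r>\frac{\mu}{2\epsilon z_t}\ge\frac1{4\epsilon z_t}\ge(4\epsilon)^{-1-\phi_t}.
\]

\emph{Sufficiency.} Keep $0<\epsilon\le1/12$. Let $\tau_j$ be the expected
number of steps from $j$ to $0$, and let $\tau=\max_j\tau_j$. For nodes $j$
and arcs $p=(j,l)$, define
\[
z_j=(2\epsilon)^{\phi_j}3^{-\tau_j},\qquad z_p=z_j+\tfrac12z_l.
\]
Then $s_p=2(z_j+\frac34z_l)$. Conditioning on the first step of the walk gives
\begin{equation}\label{eq:zrel}
z_j=\tfrac13\sqrt{z_lz_{l'}}\quad(1\le j\le n),\qquad
z_t=\tfrac23\epsilon z_l,
\end{equation}
where $l,l'$ are the successors of the node in question. The strong Markov
property gives $\phi_j\le\phi_t$. So every node satisfies
$\underline z\le z_j\le1$, where
$\underline z=(2\epsilon)^{\phi_t}3^{-\tau}$.

Let $\Delta_i=z_i(1-z_ih_i(\z))$. We claim that
\begin{equation}\label{eq:slack}
\Delta_i\ge\max\{z_i^2/6,\ \epsilon\underline z\}
\quad\text{for every coordinate }i.
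\end{equation}
There are four cases.
\begin{itemize}
\item For node $0$, we have $z_0=\Delta_0=1$.

\item For an arc $p=(j,l)$, we have $h_p\le1/(z_j+\frac34z_l)$, so
\[
\Delta_p\ge\frac{z_l}4\cdot\frac{z_j+\frac12z_l}{z_j+\frac34z_l}\ge\frac{z_l}6.
\]
By (\ref{eq:zrel}), $z_j\le\frac13\sqrt{z_l}$. Hence $z_p^2\le z_l$, and
(\ref{eq:slack}) follows.

\item For a node $1\le j\le n$, order its successors so that $z_l\ge z_{l'}$.
Put $b=\frac34z_l$ and $b'=\frac34z_{l'}$. Then $z_j=\frac49\sqrt{bb'}$, so
$bb'-z_j^2=\frac{65}{81}bb'$ and $z_j+b\le\frac{13}9b$. Consequently,
\[
\Delta_j=\frac{z_j(bb'-z_j^2)}{(z_j+b)(z_j+b')}
\ge\frac59\cdot\frac{z_jb'}{z_j+b'}\ge\frac16\min\{z_j,z_{l'}\}.
\]
This minimum is at least $z_j^2$ by (\ref{eq:zrel}), and it is at least
$\underline z$.

\item For node $t$, (\ref{eq:zrel}) gives
$z_th_t\le1-2\epsilon+\frac89\epsilon\le1-\epsilon$. Thus
$\Delta_t\ge\epsilon z_t$, and $z_t\le\epsilon$ gives (\ref{eq:slack}).
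\end{itemize}

Now let $\lambda=1/(12C_0)$ and $r=2/(\lambda\epsilon\underline z)$. By
(\ref{eq:slack}), each of $C_0\lambda^2z_i^2$ and $r^{-1}$ is at most
$\lambda\Delta_i/2$. Add these two bounds, divide by $\lambda^2z_i^2$, and use
$h(\lambda\z)=h(\z)/\lambda$. This yields
\[
C_0+h_i(\lambda\z)\le\frac1{\lambda z_i}-\frac1{r\lambda^2z_i^2}
\le\frac1{\lambda z_i+r^{-1}}.
\]
By (\ref{eq:sandwich}), $(\lambda\,\diag(\z),r)$ is a certificate. Its weight
is
\[
r=48\,C_0\,3^{\tau}(2\epsilon)^{-1-\phi_t}.
\]
Together with the necessity part and Lemma~\ref{lem:game}, this proves
(\ref{eq:twosided}), $\delta^*=1/2$ and $\nu=1+\phi_t$.

\end{document}
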